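\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\BE}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\BR}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Lower Bound for\\ Differentially Private Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of Narayanan's lower bound for privately estimating the covariance of a $d$-dimensional Gaussian: spectral error $\alpha$ under $(\eps,\delta)$-differential privacy requires $\Omega\big(\frac{d}{\alpha^2}+\frac{d^{3/2}}{\alpha\eps}\big)$ samples. The proof applies directly to estimators that succeed with probability $2/3$, loses no logarithmic factors, and allows $\delta\le\eps/d$ in place of $\delta\le\eps^2/d^2$.

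The idea is to use the covariance estimate to regress one half of the coordinates on the other half. The regression coefficients are unconstrained, so they can be drawn as independent Gaussians. The fingerprinting lemma then amounts to the fact that uncorrelated, jointly Gaussian variables are independent. No Wishart distributions, eigenvalue estimates, tail bounds, or boosting are needed. The same argument gives Narayanan's lower bound for heavy-tailed mean estimation, also without logarithmic factors.
\end{abstract}

\section{Introduction}\label{sec:intro}

How many samples does it take to learn the covariance of a Gaussian? Given i.i.d.\ points from $\cN(0,\Sigma)$ in $\BR^d$, we would like a matrix $\hat\Sigma$ with \emph{spectral error} $\alpha$, meaning that $(1-\alpha)\Sigma\preccurlyeq\hat\Sigma\preccurlyeq(1+\alpha)\Sigma$. The empirical covariance achieves this with $O(d/\alpha^2)$ samples. The answer changes when the samples are sensitive and the estimator must protect each of them in the following sense.

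\begin{defn}[\cite{DMNS06,DKMMN06}]
A randomized algorithm $M$ is \emph{$(\eps,\delta)$-differentially private}, or $(\eps,\delta)$-DP, if
\[\BP[M(X)\in O]\le e^{\eps}\,\BP[M(X')\in O]+\delta\]
for every measurable set $O$ and all datasets $X,X'$ of $n$ points that agree in all but one position.
\end{defn}

Any function of the output of an $(\eps,\delta)$-DP algorithm is again $(\eps,\delta)$-DP.

Private algorithms reach spectral error $\alpha$ with $\tilde O\big(\frac d{\alpha^2}+\frac{d^{3/2}}{\alpha\eps}\big)$ samples~\cite{KLSU19,BHS23}. Kamath, Mouzakis, and Singhal~\cite{KMS22} proved a matching lower bound for $\alpha=O(1/\sqrt d)$. Narayanan~\cite{Nar23} extended it, up to logarithmic factors, to all $\alpha$ below a small constant. Portella and Harvey~\cite{PH24} then gave a second proof, which has no logarithmic loss when accuracy is measured by mean squared Frobenius error.

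Both of the last two proofs place a Wishart-type prior on the whole matrix $\Sigma$, and much of their work goes into controlling that prior. We show that it is enough to randomize one off-diagonal block of a triangular factor of $\Sigma$.

\subsection{This work}

Our main result is a new proof of \cite[Theorem 1.1]{Nar23}, in a somewhat stronger form.

\begin{theorem}[Informal, see Theorem~\ref{thm:cov}]\label{thm:cov-informal}
Let $\alpha\le1/2$, $\eps\le1$, and $\delta\le\eps/d$. An $(\eps,\delta)$-DP algorithm that estimates the covariance of every centered $d$-dimensional Gaussian to spectral error $\alpha$, with probability $2/3$, needs
\[n\ge\Omega\left(\frac d{\alpha^2}+\frac{d^{3/2}}{\alpha\eps}\right)\]
samples.
\end{theorem}

The formal version in \cite[Theorem 4.1]{Nar23} assumes that $\alpha$ is below a small constant, $\eps\le1$, and $\delta\le\eps^2/d^2$, and it concludes with $\tilde\Omega$ in place of $\Omega$. It is therefore contained in Theorem~\ref{thm:cov-informal}.

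The same argument recovers the second theorem of~\cite{Nar23}.

\begin{theorem}[Informal, see Theorem~\ref{thm:heavy}]\label{thm:heavy-informal}
Let $k\ge2$, $\alpha,\eps\le1$, and $\delta\le\eps/\sqrt d$. An $(\eps,\delta)$-DP algorithm that estimates the mean of every distribution on $\BR^d$ with bounded $k$th moments to error $\alpha$, with probability $2/3$, needs
\[n\ge\Omega\left(\frac d{\alpha^2}+\frac d{\alpha^{k/(k-1)}\eps}\right)\]
samples.
\end{theorem}

\paragraph{Comparison with the earlier proofs:}
The covariance proof in~\cite{Nar23} computes the posterior of an Inverse Wishart prior, bounds the extreme eigenvalues of that prior, and compares the posterior mean with the empirical covariance. It needs a separate non-private lower bound as an input. It also needs a boosting step, which turns success probability $2/3$ into a fourth-moment guarantee and costs a logarithm.

The proof in~\cite{PH24} starts from the score attack of~\cite{CWZ23}. It uses the Stein--Haff identity, whose regularity conditions must be checked, together with second moments of the Inverse Wishart distribution, eigenvalue estimates, and tail bounds for the attack statistic. Its hypothesis is a bound on mean squared error, so a guarantee that holds with probability $2/3$ must still be boosted first.

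Our proof of Theorem~\ref{thm:cov-informal} has none of these steps and quotes no earlier lower bound or fingerprinting lemma. For $d\ge2$ it uses one block matrix product, one covariance computation, Cauchy--Schwarz, and the definition of privacy. Both terms of the bound come from a single identity.

\subsection{Additional related work}

We follow the fingerprinting method of Bun, Ullman, and Vadhan~\cite{BUV14}, in the analytic form developed in~\cite{DSSUV15,SU17,KLSU19}. The privacy half of our argument (Proposition~\ref{prop:dp} and Lemma~\ref{lem:upper}) is the standard one from this literature. So is the idea of asking only that the output be correlated with the parameter, as in~\cite{SU17}.

Our statistic is a matrix version of the regression score used by Cai, Wang, and Zhang~\cite{CWZ21,CWZ23}. Lemma~\ref{lem:fingerprint} is a Gaussian instance of the identity behind their score attack, which is usually derived from Stein's lemma. A Gaussian prior for private regression also appears in~\cite{STU25}. Parametrizing a covariance matrix by regression coefficients is classical.

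The work closest to ours in technique is that of Zare Moayedi, Yassaee, and Ebrahimi~\cite{ZYE26}, on the different problem of privately generating Gaussian samples. They use a Gaussian family with unknown cross-covariance, extract from the output a direction correlated with it, and apply score-based tracing. Cross-covariance blocks are also used for pure-DP lower bounds in~\cite{ZYHN26}. Feldman, Lyu, and Talwar~\cite{FLT26} give short information-theoretic proofs for private mean estimation, selection, and rank-one PCA. Like us, they take a Gaussian prior whose scale is a constant multiple of the target error.

Our contribution is the way these ingredients combine to give the full covariance theorem. The key point is that the reduction to regression (Lemma~\ref{lem:reduction}) has the same error for \emph{every} coefficient matrix, so the prior has no bad event to control.

\subsection{Roadmap}

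Section~\ref{sec:overview} outlines the argument, and Section~\ref{sec:prelim} records the one consequence of privacy that it uses. Section~\ref{sec:cov} proves Theorem~\ref{thm:cov-informal}. The last two sections are further applications: Section~\ref{sec:heavy} proves Theorem~\ref{thm:heavy-informal}, and Section~\ref{sec:frob} treats Frobenius error for well-conditioned covariances.

\section{Proof Overview}\label{sec:overview}

\paragraph{From covariance to regression:}
Split a sample into two halves $(U,Y)$, where $Y=AU+G$ and $U,G$ are independent standard Gaussians. Every matrix $A$ gives a valid covariance. An estimate of this covariance with spectral error $\alpha$ determines $A$ to Frobenius error $r=O(\alpha\sqrt d)$, however large $A$ is. So it suffices to prove a lower bound for estimating the $D\approx d^2/4$ entries of $A$.

\paragraph{Fingerprinting:}
Draw the entries of $A$ independently from $\cN(0,\tau^2)$, with $\tau^2=100r^2/D$. Keep only the direction $F$ of the estimate of $A$, so that $\|F\|_F\le1$. The proof rests on the identity
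\[\BE\langle F,A\rangle=\tau^2\sum_{i=1}^n\BE\langle F,G_iU_i^\top\rangle .\]
Accuracy makes the left side at least $r$. Indeed, $\langle F,A\rangle$ is close to $\|A\|_F$ on a success and at least $-\|A\|_F$ on a failure, and success is at least twice as likely. This is why no boosting is needed.

The sum on the right is at most $\sqrt{nD}$ for any algorithm, and it is $O(n\eps)$ for a private algorithm with small $\delta$. Hence $n=\Omega(D/r^2)$ and $n=\Omega(D/(r\eps))$. These are the two terms of Theorem~\ref{thm:cov-informal}.

\section{Preliminaries}\label{sec:prelim}

For matrices of the same shape, $\langle A,B\rangle=\sum_{a,b}A_{ab}B_{ab}$ and $\|A\|_F^2=\langle A,A\rangle$. The operator norm is $\|A\|_{op}$. Throughout, $0<\eps\le1$ and $0\le\delta\le1$.

\begin{proposition}\label{prop:dp}
Let $V$ and $V'$ be the outputs of an $(\eps,\delta)$-DP algorithm with values in $[-b,b]$ on two fixed datasets that differ in one position. Then
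\[\BE V\le\BE V'+2\eps\,\BE|V'|+2\delta b.\]
\end{proposition}

\begin{proof}
Write $V=V_+-V_-$ for the positive and negative parts. Privacy gives
\[\BP[V_+>t]\le e^\eps\,\BP[V'_+>t]+\delta\qquad\text{and}\qquad\BP[V_->t]\ge e^{-\eps}\,\BP[V'_->t]-\delta.\]
Integrate both over $t\in[0,b]$, subtract, and use $|e^{\pm\eps}-1|\le2\eps$.
\end{proof}

\section{Lower Bound for Covariance Estimation in Spectral Error}\label{sec:cov}

\subsection{Setup and reduction}

Here is the precise form of Theorem~\ref{thm:cov-informal}. It holds for every $\delta$, and $\eps+\delta d\le2\eps$ when $\delta\le\eps/d$.

\begin{theorem}\label{thm:cov}
Let $d\ge1$ and $0<\alpha\le1/2$, and let $M:(\BR^d)^n\to\BR^{d\times d}$ be $(\eps,\delta)$-DP. Assume that for every positive definite $\Sigma$, a dataset $X$ of $n$ i.i.d.\ samples from $\cN(0,\Sigma)$ gives $(1-\alpha)\Sigma\preccurlyeq M(X)\preccurlyeq(1+\alpha)\Sigma$ with probability at least $2/3$. Then
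\[n\ge10^{-5}\cdot\max\left(\frac d{\alpha^2},\ \frac{d^{3/2}}{\alpha(\eps+\delta d)}\right).\]
\end{theorem}

We deduce this from a lower bound for regression. Fix a distribution of a vector $U\in\BR^q$ with $\BE[UU^\top]=I_q$. For $A\in\BR^{p\times q}$, consider the dataset $X=(X_1,\dots,X_n)$ given by
\begin{equation}\label{eq:model}
X_i=(U_i,Y_i),\qquad Y_i=AU_i+G_i,
\end{equation}
where the $U_i$ are copies of $U$, the $G_i$ are $\cN(0,I_p)$, and all of these are independent. Put $D=pq$.

\begin{theorem}\label{thm:reg}
Let $r>0$. Let $\hat A$ be an $(\eps,\delta)$-DP algorithm such that, for every $A$, the dataset~\eqref{eq:model} gives $\|\hat A(X)-A\|_F\le r$ with probability at least $2/3$. Then
\[n\ge\frac D{10^4\,r^2}\qquad\text{and}\qquad n\ge\frac D{200\,r\,(\eps+\delta\sqrt D)}.\]
\end{theorem}

When $U\sim\cN(0,I_q)$, the samples~\eqref{eq:model} are i.i.d.\ from $\cN(0,\Sigma_A)$, where
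\[\Sigma_A=TT^\top,\qquad T=\begin{pmatrix}I_q&0\\A&I_p\end{pmatrix}.\]
Since $T$ is invertible, $\Sigma_A$ is positive definite for every $A$. The next lemma recovers $A$ from an estimate of $\Sigma_A$. In it, subscripts refer to blocks.

\begin{lemma}\label{lem:reduction}
If $\alpha\le1/2$ and $(1-\alpha)\Sigma_A\preccurlyeq S\preccurlyeq(1+\alpha)\Sigma_A$, then $\|S_{21}S_{11}^{-1}-A\|_F\le2\alpha\sqrt q$.
\end{lemma}

\begin{proof}
The hypothesis says that $S=T(I+E)T^\top$ with $\|E\|_{op}\le\alpha$. Multiplying out gives $S_{11}=I+E_{11}$ and $S_{21}=AS_{11}+E_{21}$. Thus $S_{21}S_{11}^{-1}-A=E_{21}(I+E_{11})^{-1}$. This matrix has $q$ columns and operator norm at most $\alpha/(1-\alpha)\le2\alpha$.
\end{proof}

\paragraph{Prior and statistics:}
For the next two subsections, fix $\hat A$ as in Theorem~\ref{thm:reg}. Draw $A$, independently of the $U_i$ and $G_i$, with i.i.d.\ $\cN(0,\tau^2)$ entries, where $\tau=10r/\sqrt D$. Define
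\[F(X)=\frac{\hat A(X)}{\|\hat A(X)\|_F},\qquad W_i=G_iU_i^\top,\qquad Z_i=\langle F(X),W_i\rangle,\]
with $F(X)=0$ if $\hat A(X)=0$. Then $F$ is $(\eps,\delta)$-DP, and $\|F\|_F\le1$ on every input. The matrices $W_i$ are independent. The $D$ entries of each are uncorrelated, with mean $0$ and variance $1$, because $G_i$ is centered and independent of $U_i$, $\BE[G_iG_i^\top]=I_p$, and $\BE[U_iU_i^\top]=I_q$.

We now bound $\sum_i\BE Z_i$ from both sides.

\subsection{Upper bound}

\begin{lemma}\label{lem:upper}
We have $\sum_i\BE Z_i\le\sqrt{nD}$ and $\sum_i\BE Z_i\le2n(\eps+\delta\sqrt D)$.
\end{lemma}

\begin{proof}
For the first bound, $\sum_iZ_i\le\|\sum_iW_i\|_F$, and $\BE\|\sum_iW_i\|_F^2=nD$.

For the second, let $X_{\sim i}$ be $X$ with its $i$th point replaced by $0$, and let $Z_i'=\langle F(X_{\sim i}),W_i\rangle$. Since $F(X_{\sim i})$ is independent of $W_i$, we have $\BE Z_i'=0$ and $\BE(Z_i')^2=\BE\|F(X_{\sim i})\|_F^2\le1$. Now fix $A$ and all the $U_j,G_j$, and apply Proposition~\ref{prop:dp} to the algorithm $\langle F(\cdot),W_i\rangle$, with $b=\|W_i\|_F$. Averaging over the fixed variables gives
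\[\BE Z_i\le\BE Z_i'+2\eps\,\BE|Z_i'|+2\delta\,\BE\|W_i\|_F\le2\eps+2\delta\sqrt D.\qedhere\]
\end{proof}

\subsection{Lower bound}

We start with the fingerprinting identity, which uses neither privacy nor accuracy.

\begin{lemma}\label{lem:fingerprint}
We have $\BE\langle F(X),A\rangle=\tau^2\sum_i\BE Z_i$.
\end{lemma}

\begin{proof}
Let $R=A-\tau^2\sum_iG_iU_i^\top$, and condition on $U_1,\dots,U_n$. Then $R$ and the vectors $Y_j=AU_j+G_j$ are linear in $(A,G_1,\dots,G_n)$, so they are centered and jointly Gaussian. The entry $R_{ab}$ is independent of $(Y_j)_c$ for $c\ne a$, and
\[\operatorname{Cov}\big(R_{ab},(Y_j)_a\big)=\underbrace{\tau^2(U_j)_b}_{\text{from }A}-\underbrace{\tau^2(U_j)_b}_{\text{from }G_j}=0.\]
So, given the $U_i$, the matrix $R$ is centered and independent of $(Y_1,\dots,Y_n)$. Hence $\BE[R\mid X]=0$. The algorithm sees only $X$, so $\BE\langle F(X),R\rangle=0$, which is the claim.
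\end{proof}

Accuracy enters only through the following lemma.

\begin{lemma}\label{lem:accuracy}
We have $\BE\langle F(X),A\rangle\ge7r/6$.
\end{lemma}

\begin{proof}
Fix $A$. Whenever $\|\hat A-A\|_F\le r$,
\[\langle F,A\rangle\ge\langle F,\hat A\rangle-r=\|\hat A\|_F-r\ge\|A\|_F-2r.\]
Thus $\langle F,A\rangle+\|A\|_F$, which is always nonnegative, is at least $2\|A\|_F-2r$ with probability at least $2/3$. It follows that
\begin{equation}\label{eq:conditional}
\BE[\langle F,A\rangle\mid A]\ge\tfrac23\big(2\|A\|_F-2r\big)-\|A\|_F=\tfrac13\big(\|A\|_F-4r\big).
\end{equation}
By Cauchy--Schwarz, $\BE\|A\|_F\ge D^{-1/2}\sum_{a,b}\BE|A_{ab}|=10r\sqrt{2/\pi}\ge7.5\,r$. Averaging~\eqref{eq:conditional} over $A$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Lemmas~\ref{lem:fingerprint} and~\ref{lem:accuracy} give $\sum_i\BE Z_i\ge r/\tau^2=D/(100r)$. Compare this with each of the two bounds in Lemma~\ref{lem:upper}.
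\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Suppose $d\ge2$. Take $q=\lfloor d/2\rfloor\ge d/3$, $p=d-q\ge d/2$, and $U\sim\cN(0,I_q)$. Let $\hat A=M_{21}M_{11}^{-1}$, with $\hat A=0$ if $M_{11}$ is singular. By Lemma~\ref{lem:reduction}, Theorem~\ref{thm:reg} applies with $r=2\alpha\sqrt q$. The claim follows because
\[\frac D{r^2}=\frac p{4\alpha^2}\ge\frac d{8\alpha^2},\qquad\frac Dr=\frac{p\sqrt q}{2\alpha}\ge\frac{d^{3/2}}{7\alpha},\qquad\sqrt D\le d.\]

For $d=1$ there is no off-diagonal block, and we use the usual two-point argument (cf.~\cite{KV18}). Let $s=\frac{1+2\alpha}{1-\alpha}\le1+6\alpha$. The event $M(X)>1+\alpha$ has probability at most $1/3$ under $\cN(0,1)$ and at least $2/3$ under $\cN(0,s)$. The KL divergence of $\cN(0,s)$ from $\cN(0,1)$ is $\frac12(s-1-\ln s)\le9\alpha^2$. By Pinsker's inequality, their $m$-fold products are within $3\alpha\sqrt m$ in total variation. Taking $m=n$ gives $\frac13\le3\alpha\sqrt n$.

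By privacy, changing the value of one sample moves the probability of the event by at most $2\eps+\delta$. Taking $m=1$, we see that switching the law of one sample moves it by at most $3\alpha(2\eps+\delta)$. Switching all $n$ samples in turn gives $\frac13\le3n\alpha(2\eps+\delta)$.
\end{proof}

\section{Lower Bound for Heavy-Tailed Mean Estimation}\label{sec:heavy}

We next prove the precise form of Theorem~\ref{thm:heavy-informal}. For $k\ge2$, let $m_k$ be the $L^k$ norm of a standard Gaussian, and let $C(k)=2^k(1000+m_k)^k$. Say that a random vector $V$ has \emph{bounded $k$th moments} if $\BE|\langle V-\BE V,v\rangle|^k\le C(k)$ for all unit vectors $v$.

\begin{theorem}\label{thm:heavy}
Let $0<\alpha\le1$, and let $M:(\BR^d)^n\to\BR^d$ be $(\eps,\delta)$-DP. Assume that, given $n$ i.i.d.\ samples from any distribution with bounded $k$th moments, $M$ is within Euclidean distance $\alpha$ of the mean with probability at least $2/3$. Then
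\[n\ge10^{-4}\cdot\max\left(\frac d{\alpha^2},\ \frac d{\alpha^{k/(k-1)}(\eps+\delta\sqrt d)}\right).\]
\end{theorem}

Here the estimator will be accurate only for bounded $A$. The slack in Lemma~\ref{lem:accuracy} allows for this.

\begin{lemma}\label{lem:exceptional}
Theorem~\ref{thm:reg} still holds if accuracy is assumed only for $A$ outside a set $\cB$ that has probability at most $10^{-4}$ under the prior of Section~\ref{sec:cov}.
\end{lemma}

\begin{proof}
For $A\in\cB$, use $\langle F,A\rangle\ge-\|A\|_F$ in place of~\eqref{eq:conditional}. By Cauchy--Schwarz, this lowers the bound of Lemma~\ref{lem:accuracy} by at most
\[\tfrac43\,\BE\big[\|A\|_F\,\mathbf 1_{A\in\cB}\big]\le\tfrac43\sqrt{100r^2\cdot10^{-4}}<r/6.\]
So $\BE\langle F,A\rangle\ge r$, which is all that the proof of Theorem~\ref{thm:reg} used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
Take $p=d$, $q=1$, and $U=1$ in~\eqref{eq:model}, so that $Y_i\sim\cN(A,I_d)$. As in~\cite{Nar23}, we mix a rescaled Gaussian with a point mass at zero. Let $\beta\in\{1,\alpha^{k/(k-1)}\}$, draw independent Bernoulli$(\beta)$ variables $\xi_i$, and set
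\[V_i=\beta^{-1/k}\xi_iY_i,\qquad\hat A=\frac{M(V_1,\dots,V_n)}{\beta^{1-1/k}},\qquad r=\frac\alpha{\beta^{1-1/k}}\le1.\]

We first check accuracy. The mean of $V_i$ is $\beta^{1-1/k}A$. If $\|A\|_2\le1000$ and $v$ is a unit vector, then $\BE|\langle V_i,v\rangle|^k=\BE|\langle Y_i,v\rangle|^k\le(1000+m_k)^k$. Centering costs a factor of at most $2^k$, so $V_i$ has bounded $k$th moments. Hence $\|\hat A-A\|_2\le r$ with probability at least $2/3$. Under the prior, $\BE\|A\|_2^2=100r^2\le100$, so $\BP[\|A\|_2>1000]\le10^{-4}$. Thus the accuracy hypothesis of Lemma~\ref{lem:exceptional} holds.

Next, $\hat A$ is $(\eps',\beta\delta)$-DP with $\eps'=\ln(1+\beta(e^\eps-1))\le\min(1,2\beta\eps)$. This is the standard amplification by subsampling~\cite{KLNRS11}, and we recall the proof. Take two datasets that differ in position $i$, and fix an output event and all $\xi_j$ with $j\ne i$. Let $a,a'$ be the probabilities of the event on the two datasets when $\xi_i=1$, and let $a_0$ be their common value when $\xi_i=0$. Privacy of $M$ gives $a\le e^\eps\min(a',a_0)+\delta$. So $P=\beta a+(1-\beta)a_0$ and $P'=\beta a'+(1-\beta)a_0$ satisfy
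\[P-P'=\beta(a-a')\le\beta(e^\eps-1)\min(a',a_0)+\beta\delta\le(e^{\eps'}-1)P'+\beta\delta.\]
Averaging over the $\xi_j$ proves the privacy claim.

Now apply Lemma~\ref{lem:exceptional}. For $\beta=1$ we have $r=\alpha$, and we get $n\ge d/(10^4\alpha^2)$. For $\beta=\alpha^{k/(k-1)}$ we have $r=1$, and we get $n\ge d/\big(400\beta(\eps+\delta\sqrt d)\big)$.
\end{proof}

\section{Lower Bound for Covariance Estimation in Frobenius Error}\label{sec:frob}

The argument of~\cite{Nar23} also applies to estimators that only promise small Frobenius error, and only when $\|\Sigma\|_{op}\le10$. This is the form used there for empirical covariance estimation. We recover it as well, using one standard fact: a $p\times q$ matrix of i.i.d.\ $\cN(0,1)$ entries has expected operator norm at most $\sqrt p+\sqrt q$ \cite[Theorem 7.3.1]{Ver18}.

\begin{theorem}\label{thm:frob}
Let $d\ge2$ and $0<\gamma\le10^{-6}\sqrt d$, and let $M$ be $(\eps,\delta)$-DP. Assume that whenever $\frac14I\preccurlyeq\Sigma\preccurlyeq4I$, a dataset $X$ of $n$ i.i.d.\ samples from $\cN(0,\Sigma)$ gives $\|M(X)-\Sigma\|_F\le\gamma$ with probability at least $2/3$. Then
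\[n\ge10^{-5}\cdot\max\left(\frac{d^2}{\gamma^2},\ \frac{d^2}{\gamma(\eps+\delta d)}\right).\]
\end{theorem}

\begin{proof}
Choose $p,q,U$ as in the proof of Theorem~\ref{thm:cov}, and let $\hat A=M_{21}$ and $r=\gamma$. If $\|A\|_{op}\le1$, then $\|T\|_{op},\|T^{-1}\|_{op}\le2$, so $\frac14I\preccurlyeq\Sigma_A\preccurlyeq4I$. Since $(\Sigma_A)_{21}=A$, we then have $\|\hat A-A\|_F\le r$ with probability at least $2/3$. Under the prior,
\[\BP[\|A\|_{op}>1]\le\BE\|A\|_{op}\le\tau(\sqrt p+\sqrt q)\le\frac{20\gamma}{\sqrt q}\le10^{-4}.\]
Apply Lemma~\ref{lem:exceptional}, and use $d^2/6\le D\le d^2$.
\end{proof}

\end{document}
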